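# A Sharp Bias Bound for De-Biased Machine Learning with $\ell_1$-Bounded Nuisance Parameters in Ultra-High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiparametric theory gives the exact variance of an optimal estimator, but the unavoidable bias caused by high-dimensional nuisance parameters has been described mainly through rates. We determine this bias exactly in a benchmark model.

Suppose that a regression and the Riesz representer of a linear functional have $\ell_1$-bounded coefficients in a dictionary of size $p$, and that one of them may be $s$-sparse. We give an explicit number $\Lambda_n$ and an estimator that stays within $\Lambda_n$ of the oracle estimator, to first order. This holds for general linear functionals without eigenvalue conditions. It assumes light tails, known bounds on the noise levels, $\ell_1$ norms and sparsity, and $\log n\ll\log p\ll n^{1/3}$.

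For a coefficient in the Gaussian linear model with unknown design covariance and known noise variances, $\Lambda_n$ cannot be improved at any sparsity level. The smallest detectable effect is asymptotically the classical one plus $2\Lambda_n$. For $s\ll\sqrt{n/\log p}$, the bound equals $s\log p/\sqrt n$ standard errors. When both nuisance parameters are dense, the bound is attained in $O(np)$ operations.

**Keywords:** Exact Minimax Theory, Dense and Sparse Nuisance Parameters, De-biased Machine Learning, Riesz Representers, Online Learning

## 1. Introduction

We observe $n$ independent copies of $W=(Y,X)$. Let $b=b(X)$ be a dictionary of $p$ functions, let $\gamma\mapsto m(X,\gamma)$ be a known linear map, and write $m=(m(X,b_j))_{j\le p}$. The regression coefficient $\beta_0$ and the Riesz coefficient $\rho_0$ solve

$$\mathrm E\,b(Y-b'\beta_0)=0,\qquad \mathrm E(m-bb'\rho_0)=0. \tag{1}$$

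The target is $\theta_0=\mathrm E\,m'\beta_0$. The function $b'\beta_0$ need not equal $\mathrm E[Y\mid X]$.

**Example 1 (Regression Coefficient)** *Let $X=(D,Z)$ and $m(X,\gamma)=\partial_d\gamma(D,Z)$. If $\mathrm E[Y\mid X]=\theta D+Z'\beta$ and $b$ spans the linear functions, then $\theta_0=\theta$.*

**Example 2 (Average Treatment Effect)** *Let $D$ be binary and $m(X,\gamma)=\gamma(1,Z)-\gamma(0,Z)$. Under unconfoundedness and correct specification, $\theta_0$ is the average treatment effect.*

Chernozhukov, Newey and Robins (2018), henceforth CNR, compare their de-biased machine learning (DML) estimator with the oracle

$$\bar\theta=\frac1n\sum_{t=1}^n\{m_t'\beta_0+\rho_0'b_t(Y_t-b_t'\beta_0)\}.$$

With bounded $\ell_1$ norms, the two agree to order $o(n^{-1/2})$ if one coefficient vector has effective dimension well below $\sqrt n$. The other vector may be dense. This leaves open what the best procedure achieves when sparsity is near or above that threshold, and when both vectors are dense. A rate does not settle the question, since a valid test or interval must then allow for the bias numerically.

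Our answer is a single formula. Let $B_1,B_2$ be the two $\ell_1$ radii, and let $\sigma,\tau$ be the noise levels of the two equations in (1). Define

$$\Lambda_n=\sigma\tau\max\Big\{kxy:\ x^2+y^2\le\frac{2\log p}{n},\ \ k\le s,\ \ kx\le\frac{B_1}{\sigma},\ \ ky\le\frac{B_2}{\tau}\Big\}, \tag{2}$$

where $k,x,y\ge0$ are real. This is the total confounding from $k$ controls, each too weak to be noticed even when both equations are examined together.

The results and their limits are as follows.

1. When both vectors are dense, a one-pass estimator has error at most $(1+o_P(1))\Lambda_n$. This needs sub-exponential tails, known $(\sigma,\tau,B_1,B_2)$ and $1\ll\log p\ll n$ (Theorem 1).
2. Under stronger moment conditions and $\log n\ll\log p\ll n^{1/3}$, the bound $\Lambda_n$ on the distance to $\bar\theta$ holds for every known $s$ (Theorem 2). When it exploits sparsity, the estimator enumerates supports and is not polynomial-time.
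3. In the Gaussian version of Example 1, with known noise variances and the same range of $p$, no procedure does better (Theorem 3). So (2) is the best bound in terms of $(\sigma,\tau,B_1,B_2,s,p,n)$. We do not claim that it is necessary for each individual functional or design.
4. Separate Lasso fits with the usual penalties can lose a factor of two (Remark 1). Our estimator trains the two nuisance parameters jointly.
5. For $p$ polynomial in $n$, we do not determine the exact constant (Remark 2).

The order $s\log p/n$ is known from Cai and Guo (2017), Javanmard and Montanari (2018) and Bellec and Zhang (2022). Bradic et al. (2019) treat approximate sparsity, and Liu et al. (2023) allow one arbitrary nuisance function. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) give optimal rates for black-box classes. These results leave the constant in the minimax remainder unspecified.

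Sharp bias-aware inference is available when only the regression is restricted, to a convex set [Donoho (1994); Armstrong et al. (2020); Hirshberg and Wager (2021)]. That theory does not exploit restrictions on the Riesz representer, and sparsity is not a convex restriction. Exact constants are also known for estimating or detecting a single sparse vector [Donoho and Johnstone (1994); Ingster et al. (2010)]. We know of no earlier exact result for the present problem.

Several tools are borrowed: exponentiated gradient (Kivinen and Warmuth, 1997), second-order exponential weights (Koolen and van Erven, 2015; Wintenberger, 2017), sequentially evaluated scores (Luedtke and van der Laan, 2016), and soft covering (Han and Verdú, 1993). Choosing a forecast to neutralize several learners is the idea of defensive forecasting (Vovk et al., 2005). The new step is the coupling in Lemma 1 and Definition 3, which turns regret bounds into a bias bound without losing a constant.

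**Notation.** Put $G=\mathrm Ebb'$, $\langle u,v\rangle=u'Gv$ and $\|u\|_G^2=\langle u,u\rangle$. The matrix $G$ is unknown and may be singular. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$, and $\|\cdot\|_{P,q}$ is the $L^q(P)$ norm. We write $\mathrm E_t$ for expectation given $W_1,\dots,W_{t-1}$, and $z_a=\Phi^{-1}(1-a)$.

All models may change with $n$. In proofs, $C$ may change from line to line. Stochastic orders are uniform over problems that satisfy the stated conditions with the same constants and sequences.

## 2. DML with Coupled Nuisance Estimators

### 2.1. Conditions and the Bias Bound

Define the mean-zero noise vectors

$$\xi=b(Y-b'\beta_0),\qquad \zeta=m-bb'\rho_0 .$$

Fix a constant $C$ and known numbers $\sigma,\tau,B_1,B_2\in[1/C,C]$.

**R.1** *Equations (1) hold with $\beta_0\in T_\beta$ and $\rho_0\in T_\rho$. These are known compact convex sets, contained in $\ell_1$ balls of radii $B_1,B_2$ around known centers $\beta_*,\rho_*$. The centers have $\ell_1$ norm at most $C$.*

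**R.2** *For all $j,l$, the variables $Yb_j$, $m_j$ and $b_jb_l$ have $\psi_1$ norm at most $C$. Moreover, $\mathrm E(x\xi_j/\sigma+y\zeta_j/\tau)^2\le1$ whenever $x^2+y^2=1$.*

**R.3** *For all $z\in\mathbb R^p$ and $x^2+y^2=1$,*

$$\|b'z\|_{\psi_2}+\|\xi'z\|_{P,4}+\|\zeta'z\|_{P,4}\le C\|z\|_G,\qquad \mathrm E(x\xi'z/\sigma+y\zeta'z/\tau)^2\le\|z\|_G^2+(\ell'z)^2 .$$

*Here $\ell$ is a vector such that $\ell'z$ varies by at most $\vartheta_n$ over each of $T_\beta$ and $T_\rho$, with $\vartheta_n^2=o(\Lambda_n+n^{-1/2})$.*

The basic case has $\beta_*=\rho_*=\ell=0$. The centers and $\ell$ accommodate an unpenalized coefficient. If the regression is correctly specified, $\xi$ and $\zeta$ are uncorrelated, so each variance condition reduces to two separate bounds. Condition R.3 is needed only to exploit sparsity.

Let $s\in\{1,2,\dots,\infty\}$ and set

$$\lambda=\sqrt{2\log p/n},\quad A_1=B_1/\sigma,\quad A_2=B_2/\tau,\quad A=(A_1^2+A_2^2)^{1/2},\quad A_\wedge=A_1\wedge A_2 .$$

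In terms of $(\bar x,\bar y)=(kx,ky)$, problem (2) maximizes the increasing function $\lambda\bar x\bar y/(\bar x^2+\bar y^2)^{1/2}$. The domain is the part of $[0,A_1]\times[0,A_2]$ within distance $s\lambda$ of the origin. Hence

$$\frac{\Lambda_n}{\sigma\tau}=\begin{cases}s\log p/n,& s\lambda\le\sqrt2A_\wedge,\\[2pt] A_\wedge(\lambda^2-A_\wedge^2/s^2)^{1/2},&\sqrt2A_\wedge<s\lambda<A,\\[2pt] \lambda A_1A_2/A,& s\lambda\ge A.\end{cases} \tag{3}$$

The maximizer also tunes the estimator.

**Definition 1 (Tuning Constants)** *In the dense case $s\lambda\ge A$, put $k=A/\lambda$, $w=(A_1,A_2)/A$ and $\mu=0$.*

*In the sparse case $s\lambda<A$, put $k=s$. Let $w$ be the positive unit vector in $\mathbb R^2$ closest to the diagonal subject to $s\lambda w_i\le A_i$ for $i=1,2$. Put $\mu=1\wedge2w_1^2$.*

*In both cases, put*

$$d=w_1-\frac{\mu}{2w_1}\ge0,\qquad \kappa_1=\frac{dw_1^2}{w_2^3}.$$

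Then $\Lambda_n=\sigma\tau k\lambda^2w_1w_2$. Both $w_i$ are at least $A_\wedge/A$, so $\kappa_1$ is bounded.

**Lemma 1 (Coupling Inequality)** *For $\kappa\ge0$, let $c(\kappa)=w_2+\kappa w_1+2(d\kappa w_2)^{1/2}$. For all $u,v\in\mathbb R^p$ and both signs,*

$$\pm c(\kappa)\langle u,v\rangle\le\langle u\pm\kappa v,\ w_1u\pm w_2v\rangle-\frac{\mu}{2w_1}\|u\|_G^2 . \tag{4}$$

*Moreover,*

$$(1-\mu)A_1\lambda+\mu w_1s\lambda^2/2+\kappa_1A_2\lambda=c(\kappa_1)\Lambda_n/(\sigma\tau), \tag{5}$$

*where the middle term is zero if $\mu=0$.*

The three terms on the left of (5) will be the weighted regrets of three online learners.

### 2.2. The Estimator

Divide $Y$ by $\sigma$ and $m$ by $\tau$, and multiply the final estimate by $\sigma\tau$. We may therefore take $\sigma=\tau=1$, with $\ell_1$ radii $A_1,A_2$.

The conditions and the DML score are symmetric under the exchange $(Yb,\beta)\leftrightarrow(m,\rho)$. So if one vector is sparse, we take it to be $\beta_0$.

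**Definition 2 (Exponentiated Gradient Learner)** *Let $U$ be a compact convex subset of the $\ell_1$ ball with center $h_*$ and radius $R$. For a distribution $\pi$ on the $2p$ signed coordinate vectors $e$, put*

$$h(\pi)=h_*+R\sum_e\pi(e)e,\qquad \Pi=\{\pi:h(\pi)\in U\}.$$

*The projection of a distribution $\tilde\pi$ is the minimizer of $\mathrm{KL}(\cdot\,\|\tilde\pi)$ over $\Pi$. The learner starts at the projection of the uniform distribution and outputs $h(\pi_t)$ at time $t$. On receiving a gain vector $g_t$, it moves to the projection of $\tilde\pi_{t+1}(e)\propto\pi_t(e)\exp(\lambda e'g_t)$.*

If $U$ is the whole ball, no projection is needed and one step costs $O(p)$ operations.

In the dense case, let $U,V$ be the two balls in R.1, and set $n_0=0$ and $\kappa=\kappa_1$.

In the sparse case, set

$$n_0=\lceil n^{5/6}(\log p)^{1/2}\rceil,\qquad\delta=(\log p/n_0)^{1/4},\qquad\omega=(\sqrt n\,\delta^3)^{1/2},$$

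$$\kappa=\kappa_1+\delta/\omega,\qquad\eta=(1-\sqrt\omega)/w_1 .$$

Let $\mathbb E_0$ be the average over the first $n_0$ observations. Form the Dantzig feasible sets, as in CNR:

$$U=\{\beta\in T_\beta:\|\mathbb E_0b(Y-b'\beta)\|_\infty\le C_0\delta^2\},\qquad V=\{\rho\in T_\rho:\|\mathbb E_0(m-bb'\rho)\|_\infty\le C_0\delta^2\}.$$

Here $C_0$ is a large constant that depends only on $C$. Let $\mathcal F$ be a maximal $1/n$-separated set, in $\ell_1$, of $s$-sparse points of $U$. If $\mathcal F$ or $V$ is empty, the estimate is zero.

**Definition 3 (Coupled DML Estimator)** *For $t=n_0+1,\dots,n$ and each sign, define the gain*

$$g_t^\pm=w_1b_t(Y_t-b_t'\beta_t)\pm w_2(m_t-b_tb_t'\rho_t).$$

*For each sign, run three learners:*

- *$h_t^\pm$ is the exponentiated gradient learner on $U$ with gains $g_t^\pm$.*
- *$r_t^\pm$ is the exponentiated gradient learner on $V$ with gains $\pm g_t^\pm$.*
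- *If $\mu>0$, $f_t^\pm$ is the mean of a distribution $q_t^\pm$ on $\mathcal F$. It starts uniform and is updated by*
$$q_{t+1}^\pm(f)\propto q_t^\pm(f)\exp\{x_t^\pm(f)-x_t^\pm(f)^2/2\},\qquad x_t^\pm(f)=\eta(f-\beta_t)'g_t^\pm .$$

*Before reading $W_t$, obtain $(\beta_t,\rho_t)$ from the two linear equations*

$$\beta_t\pm\kappa\rho_t=(1-\mu)h_t^\pm+\mu f_t^\pm\pm\kappa r_t^\pm . \tag{6}$$

*With $\mathrm{avg}$ denoting the average over $n_0<t\le n$, the estimator is*

$$\hat\theta=\mathrm{avg}\,\{m_t'\beta_t+\rho_t'b_t(Y_t-b_t'\beta_t)\}.$$

Every learner sees residuals from both equations. The learners with sign $+$ limit the bias in one direction, and those with sign $-$ limit it in the other.

### 2.3. Properties of the Estimator

**Theorem 1 (Two Dense Nuisance Parameters)** *Suppose that R.1 and R.2 hold, $p\to\infty$ and $\log p=o(n)$. Take $s=\infty$. Given the vectors $b_t$ and $m_t$, the estimator is computed in one pass with $O(np)$ operations, and*

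$$|\hat\theta-\theta_0|\le(1+o_P(1))\,\frac{\sigma\tau}{(\sigma^2/B_1^2+\tau^2/B_2^2)^{1/2}}\sqrt{\frac{2\log p}{n}}.$$

**Theorem 2 (Every Sparsity Level)** *Suppose that R.1–R.3 hold and $\log n\ll\log p\ll n^{1/3}$. Suppose that a designated one of $\beta_0,\rho_0$ has at most $s$ nonzero entries, with $s$ known. Then*

$$|\hat\theta-\bar\theta|\le\Lambda_n+o_P(\Lambda_n+n^{-1/2}).$$

### 2.4. Sharpness of the Bound

Let $\mathcal P_n$ consist of the laws

$$Y=\theta D+Z'\beta+\sigma_Y\varepsilon_Y,\qquad D=Z'\varphi+\sigma_D\varepsilon_D,\qquad Z\sim N(0,\Sigma).$$

Here $\varepsilon_Y,\varepsilon_D$ are standard normal, and $\varepsilon_Y,\varepsilon_D,Z$ are independent. The unknown $p\times p$ covariance $\Sigma$ is arbitrary subject to $\Sigma_{jj}\le1$. The coefficients satisfy

$$|\theta|\le1,\quad\|\beta\|_1\le B_Y,\quad\|\varphi\|_1\le B_D,\quad\|\beta\|_0\le s_Y,\quad\|\varphi\|_0\le s_D .$$

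The positive constants $\sigma_Y,\sigma_D,B_Y,B_D$ are fixed and known. The known integers $s_Y,s_D\in[1,p]$ may vary arbitrarily with $n$.

Define $\Lambda_n$ by (3) with

$$\sigma=\sigma_Y,\quad\tau=1/\sigma_D,\quad A_1=B_Y/\sigma_Y,\quad A_2=B_D/\sigma_D,\quad s=s_Y\wedge s_D .$$

Let $\mathrm{se}_n=\sigma_Y/(\sigma_D\sqrt n)$ be the classical standard error.

Fix $a,a'\in(0,1/2)$. Define the *smallest detectable effect* $\Delta_n^*$ as the infimum of those $\Delta>0$ for which some test has size at most $a$ on $\{\theta\le0\}$ and power at least $1-a'$ on $\{\theta\ge\Delta\}$, uniformly over $\mathcal P_n$.

**Theorem 3 (Exact Minimax Bound)** *If $\log n\ll\log p\ll n^{1/3}$, then*

$$\Delta_n^*=(1+o(1))\{2\Lambda_n+(z_a+z_{a'})\,\mathrm{se}_n\}.$$

*If also $\sqrt n\Lambda_n\to\infty$, the shortest fixed-length interval with coverage $1-a$ over $\mathcal P_n$ has half-length $(1+o(1))\Lambda_n$.*

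For instance, if $s\log p/\sqrt n\to t\in[0,\infty)$, the smallest detectable effect tends to $2t+z_a+z_{a'}$ standard errors. The classical efficiency bound is the case $t=0$.

**Remark 1 (Separate Fits)** *Take $\Sigma=I$ and $\theta=0$. Give $\beta$ and $\varphi$ the entries $\sigma_Y\lambda$ and $\sigma_D\lambda$ on a common set of $k_0=\lfloor s\wedge(A_\wedge/\lambda)\rfloor$ coordinates. Fit Lasso regressions of $Y$ and of $D$ on $Z$, with score thresholds $(1+\epsilon)\sigma_Y\lambda$ and $(1+\epsilon)\sigma_D\lambda$ for a fixed $\epsilon>0$.*

*Since $\log k_0=o(\log p)$, a union bound shows that both fits are zero with probability tending to one. The residual-on-residual slope is then $(1+o(1))\sigma\tau k_0\lambda^2+O_P(n^{-1/2})$. To first order, this bias is $2\Lambda_n$ when $s\lambda\le A_\wedge$. It is $\sqrt2\Lambda_n$ in the dense case with $A_1=A_2$.*

**Remark 2 (Polynomial Dimension)** *Suppose $p=n^K$ with $K$ large, and impose no sparsity. Theorem 1 still applies, and the lower-bound proof works whenever $\epsilon^3K>3/2$. The two bounds then differ by a factor $1+O(K^{-1/3})$. The exact constant for fixed $K$ remains open.*

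## 3. Proofs

**Proof of Lemma 1.** The right side of (4) equals

$$d\|u\|_G^2+\kappa w_2\|v\|_G^2\pm(w_2+\kappa w_1)\langle u,v\rangle .$$

Its first two terms sum to at least $2(d\kappa w_2)^{1/2}|\langle u,v\rangle|$. This proves (4).

Definition 1 gives three implications:

$$\mu>0\Rightarrow k=s,\qquad\mu<1\Rightarrow A_1=k\lambda w_1,\qquad\kappa_1>0\Rightarrow A_2=k\lambda w_2 .$$

They are immediate in the dense case. In the sparse case, $\mu<1$ means $w_1<w_2$, so the first constraint on $w$ binds. Likewise, $\kappa_1>0$ means $w_1>w_2$, so the second binds.

The left side of (5) is therefore $k\lambda^2\{w_1(1-\mu/2)+\kappa_1w_2\}$. Using $\kappa_1w_2^3=dw_1^2$ and $w_1^2+w_2^2=1$,

$$\begin{aligned}c(\kappa_1)w_1w_2&=w_1w_2^2+\kappa_1w_1^2w_2+2dw_1^2\\&=w_1w_2^2+\kappa_1w_2+dw_1^2=w_1(1-\mu/2)+\kappa_1w_2 .\end{aligned}$$

Multiplying by $k\lambda^2$ proves (5). ■

In the proofs of Theorems 1 and 2 we take $\sigma=\tau=1$. Put

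$$u_t=\beta_0-\beta_t,\qquad v_t=\rho_0-\rho_t,\qquad e_t^\pm=w_1u_t\pm w_2v_t .$$

These vectors are predictable, and

$$g_t^\pm=w_1\xi_t\pm w_2\zeta_t+b_tb_t'e_t^\pm,\qquad\mathrm E_tg_t^\pm=Ge_t^\pm . \tag{7}$$

Let $\psi_t=m_t'\beta_0+\rho_0'\xi_t-\theta_0$. Expanding the score gives

$$\hat\theta-\theta_0=\mathrm{avg}\,\psi_t-\mathrm{avg}\langle u_t,v_t\rangle-\mathrm{avg}\,M_t, \tag{8}$$

where $M_t=\zeta_t'u_t+\xi_t'v_t+u_t'(b_tb_t'-G)v_t$ is a martingale difference. Finally, (6) says that

$$u_t\pm\kappa v_t=(1-\mu)(\beta_0-h_t^\pm)+\mu(\beta_0-f_t^\pm)\pm\kappa(\rho_0-r_t^\pm). \tag{9}$$

**Lemma 2 (Regret)** *Let $p\to\infty$, $\lambda\to0$, $n_0=o(n)$ and $R\le C$. Suppose the coordinates of the gains in Definition 2 have conditional $\psi_1$ norm at most $C$. Put $\nu_t=\max_j\mathrm E_tg_{tj}^2$. For any $h_0\in U$ fixed before the learner starts, its outputs $h_t$ satisfy*

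$$\mathrm{avg}\,(h_0-h_t)'\mathrm E_tg_t\le R\lambda(1+\mathrm{avg}\,\nu_t)/2+o_P(\lambda).$$

**Proof.** Write $h_0=h(\pi^\circ)$ with $\pi^\circ\in\Pi$. Projection onto a closed convex set containing $\pi^\circ$ does not increase $\mathrm{KL}(\pi^\circ\|\cdot)$ (Csiszár, 1975). The initial divergence is thus at most $\log(2p)$, and

$$\mathrm{KL}(\pi^\circ\|\pi_{t+1})-\mathrm{KL}(\pi^\circ\|\pi_t)\le-\lambda\sum_e\pi^\circ(e)e'g_t+\log\sum_e\pi_t(e)\exp(\lambda e'g_t).$$

Let $Q_t=\sum_e\pi_t(e)\{\exp(\lambda e'g_t)-1-\lambda e'g_t\}$. Apply $\log x\le x-1$ and sum over $t$ to get

$$\sum_t(h_0-h_t)'g_t\le\frac R\lambda\Big\{\log(2p)+\sum_tQ_t\Big\}.$$

The $\psi_1$ bound gives

$$\mathrm E_tQ_t\le\lambda^2\nu_t/2+C\lambda^3,\qquad\mathrm E_tQ_t^2\le C\lambda^4,\qquad\mathrm E_t\{(h_0-h_t)'g_t\}^2\le C.$$

Divide by $n-n_0$ and replace each summand by its conditional mean. This costs $O_P(n^{-1/2})=o_P(\lambda)$. The claim follows from $\log(2p)/(n-n_0)=(1+o(1))\lambda^2/2$. ■

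**Proof of Theorem 1. Step 1.** Here $\mu=0$, and $\kappa=\kappa_1$ is bounded away from zero. By (6), $\beta_t$ and $\rho_t$ have bounded $\ell_1$ norms. Condition R.2 therefore allows us to apply Lemma 2 to $h^\pm$ and $r^\pm$. With (7) and (9), this gives

$$\mathrm{avg}\langle u_t\pm\kappa v_t,e_t^\pm\rangle\le(A_1+\kappa A_2)\lambda(1+\mathrm{avg}\,\nu_t^\pm)/2+o_P(\lambda), \tag{10}$$

where $\nu_t^\pm=\max_j\mathrm E_t(g_{tj}^\pm)^2\le C$. Adding the inequalities for the two signs cancels the cross terms. Hence $\mathrm{avg}(\|u_t\|_G^2+\|v_t\|_G^2)=O_P(\lambda)$.

**Step 2.** If $\|z\|_1\le C$, Cauchy–Schwarz gives

$$\mathrm Eb_j^2(b'z)^2\le\|z\|_G\|b_j^2b'z\|_{P,2}\le C\|z\|_G .$$

By (7) and R.2, $\nu_t^\pm\le1+C\|e_t^\pm\|_G^{1/2}$. Step 1 and Jensen's inequality then give $\mathrm{avg}\,\nu_t^\pm\le1+o_P(1)$.

Insert this in (10) and apply Lemma 1 with both signs. We obtain

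$$|\mathrm{avg}\langle u_t,v_t\rangle|\le(1+o_P(1))\Lambda_n .$$

The other two terms in (8) are $O_P(n^{-1/2})=o_P(\Lambda_n)$. The operation count follows because no projections are needed. ■

**Proof of Theorem 2.** The dense case follows from Theorem 1, since there $\bar\theta-\theta_0=o_P(\Lambda_n)$. We treat the sparse case.

**Step 1.** Since $\log p=o(n^{1/3})$, we have

$$n_0=o(n),\qquad\omega\to0,\qquad\delta/\omega\to0,\qquad\delta^3+\lambda\delta/\omega=o(n^{-1/2}). \tag{11}$$

For the last claim, use $\lambda\le\sqrt2\delta^2$ and $\delta^3=\omega^2/\sqrt n$.

By Bernstein's inequality and a union bound, all entries of $\mathbb E_0\xi$, $\mathbb E_0\zeta$ and $\mathbb E_0bb'-G$ are at most $C_0\delta^2$ in absolute value with probability tending to one. Condition on a pilot sample in this event. Then $\beta_0\in U$ and $\rho_0\in V$.

Every $\beta\in U$ satisfies $\|G(\beta-\beta_0)\|_\infty\le C\delta^2$. Hölder's inequality gives $\|\beta-\beta_0\|_G\le C\delta$. The same holds on $V$. Solving (6) and using $\kappa\ge\delta/\omega$ shows that

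$$\|u_t\|_G\le C\delta,\qquad\|v_t\|_G\le C\omega,\qquad\|e_t^\pm\|_G\le C\omega . \tag{12}$$

**Step 2.** By (7), (12), R.2 and R.3, the coordinates of $g_t^\pm$ have bounded conditional $\psi_1$ norm, and $\nu_t^\pm\le1+C\omega$. Lemma 2 yields

$$\mathrm{avg}\langle\beta_0-h_t^\pm,e_t^\pm\rangle\le(1+o_P(1))A_1\lambda,\qquad\pm\mathrm{avg}\langle\rho_0-r_t^\pm,e_t^\pm\rangle\le(1+o_P(1))A_2\lambda . \tag{13}$$

**Step 3.** Fix a sign and omit it. Choose $f^\circ\in\mathcal F$ with $\|f^\circ-\beta_0\|_1\le1/n$. A volume bound on each support gives

$$\log|\mathcal F|\le s\log p+s\log(Cn)=(1+o(1))ns\lambda^2/2 .$$

For all real $x$, we have $\exp(x-x^2/2)\le1+x+|x|^3$. Indeed, the second derivative of the left side vanishes at zero, and its third derivative is bounded by $3$ in absolute value.

The product of the normalizing constants in the updates of $q_t$ is at least

$$|\mathcal F|^{-1}\exp\sum_t\{x_t(f^\circ)-x_t(f^\circ)^2/2\}.$$

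Also, $\sum_fq_t(f)x_t(f)=\eta(f_t-\beta_t)'g_t$. Taking logarithms therefore gives

$$\sum_t\Big[(f^\circ-f_t)'g_t-\frac\eta2\{(f^\circ-\beta_t)'g_t\}^2\Big]\le\frac1\eta\Big[\log|\mathcal F|+\sum_t\sum_fq_t(f)|x_t(f)|^3\Big]. \tag{14}$$

For any predictable $z$, (7), (12) and R.3 imply

$$\mathrm E_t(z'g_t)^4\le C\|z\|_G^4,\qquad\mathrm E_t(z'g_t)^2\le(1+C\omega)\{\|z\|_G^2+(\ell'z)^2\}.$$

Every vector multiplying $g_t$ in (14) has $G$-norm at most $C\delta$. After averaging, the cubic term is $O_P(\delta^3)$. Replacing the summands on the left by their conditional means costs $O_P(\delta/\sqrt n)$.

For $z=f^\circ-\beta_t$, we have $\|z\|_G^2\le\|u_t\|_G^2+C/n$. By (6), this $z$ is a difference of two points of $T_\beta$, minus $\kappa(r_t^+-r_t^-)/2$. Hence $|\ell'z|\le C\vartheta_n$. Also, $\eta(1+C\omega)\le1/w_1$ for large $n$.

Replacing $f^\circ$ by $\beta_0$ in the linear term costs $O(1/n)$. We conclude that

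$$\mathrm{avg}\Big[\langle\beta_0-f_t,e_t\rangle-\frac{\|u_t\|_G^2}{2w_1}\Big]\le(1+o(1))\frac{w_1s\lambda^2}2+C\vartheta_n^2+o_P(n^{-1/2}). \tag{15}$$

**Step 4.** Add the two inequalities in (13), with weights $1-\mu$ and $\kappa$, to $\mu$ times (15). By (9) and (4), the left side is at least $\pm c(\kappa)\,\mathrm{avg}\langle u_t,v_t\rangle$. By (5), (11) and R.3, the right side is at most $c(\kappa_1)\Lambda_n+o_P(\Lambda_n+n^{-1/2})$.

Since $c(\kappa)\ge c(\kappa_1)\ge w_2$,

$$|\mathrm{avg}\langle u_t,v_t\rangle|\le\Lambda_n+o_P(\Lambda_n+n^{-1/2}).$$

By (12) and R.3, $\mathrm E_tM_t^2\le C\omega^2$, so $\mathrm{avg}\,M_t=o_P(n^{-1/2})$. Because $n_0=o(n)$, we also have $\mathrm{avg}\,\psi_t=\bar\theta-\theta_0+o_P(n^{-1/2})$. The result follows from (8). ■

The lower bound rests on the next lemma. It says that one weak control among many cannot be distinguished from an unobserved variable.

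**Lemma 3 (Soft Covering)** *Let $Z_0,Z_1,\dots,Z_q,N$ be independent $N(0,I_n)$ vectors, and let $J$ be independent and uniform on $\{1,\dots,q\}$. Let $P$ and $Q$ be the laws of $(Z_1,\dots,Z_q,R)$ with $R=\varrho Z_J+N$ and $R=\varrho Z_0+N$, respectively. For $\epsilon\in(0,1)$,*

$$\mathrm{TV}(P,Q)^2\le4q^{-\epsilon}\exp\{\epsilon(1+\epsilon)n\varrho^2/2\}.$$

**Proof.** We have $dP/dQ=L=q^{-1}\sum_jL_j$, where $L_j$ is the ratio of the $N(\varrho Z_j,I_n)$ density to the $N(0,(1+\varrho^2)I_n)$ density at $R$. Under $Q$ and given $R$, the $L_j$ are i.i.d. with mean one.

For independent centered variables $X_j$ and $1\le\alpha\le2$, von Bahr and Esseen (1965) show that $\mathrm E|\sum_jX_j|^\alpha\le2\sum_j\mathrm E|X_j|^\alpha$. Since $|L_1-1|\le L_1\vee1$, this gives

$$\mathrm E_Q|L-1|^{1+\epsilon}\le4q^{-\epsilon}\,\mathrm E_QL_1^{1+\epsilon}.$$

Put $r^2=\varrho^2/(1+\varrho^2)$. Under $L_1\,dQ$, each of the $n$ observations contributes

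$$-\tfrac12\log(1-r^2)+\tfrac r2(S_1^2-S_2^2)$$

to $\log L_1$, where $S_1,S_2$ are independent standard normal. This follows by diagonalizing a bivariate normal law with correlation $r$. Hence

$$\mathrm E_QL_1^{1+\epsilon}=(1+\varrho^2)^{n\epsilon/2}(1-\epsilon^2r^2)^{-n/2}\le\exp\{\epsilon(1+\epsilon)n\varrho^2/2\}.$$

Finally, $\mathrm{TV}^2\le\mathrm{TV}^{1+\epsilon}\le\mathrm E_Q|L-1|^{1+\epsilon}$. ■

**Proof of Theorem 3. Step 1.** We first construct the priors for the lower bound. Fix $\epsilon\in(0,1)$ and take $\Sigma=I$. With $k,w$ from Definition 1, put

$$\bar k=\lfloor k\rfloor,\qquad(x,y)=\sqrt{1-\epsilon}\,\lambda w.$$

Then $\bar k/k\to1$, since $k$ is an integer in the sparse case and diverges in the dense case. Also $\bar k\le C\sqrt n$.

Choose $\bar k$ disjoint blocks of $q=\lfloor p/\bar k\rfloor$ coordinates. Independently draw one uniform index $J_l$ from each block. On these indices, give $\beta$ the value $\pm\sigma_Yx$, with a common sign, and give $\varphi$ the value $\sigma_Dy$. All other entries are zero. These vectors satisfy the constraints of $\mathcal P_n$, and

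$$\Big(\frac{Y-\theta D}{\sigma_Y},\frac D{\sigma_D}\Big)=(\pm x,y)\sum_lZ_{J_l}+(\varepsilon_Y,\varepsilon_D). \tag{16}$$

Let $P_{\theta,\pm}$ be the resulting mixture law of the sample. Define $Q_{\theta,\pm}$ by replacing each $Z_{J_l}$ in (16) with an unobserved independent standard normal variable.

Make these replacements one block at a time. Two consecutive laws are images of the two laws in Lemma 3 under the same Markov kernel, with $\varrho^2=x^2+y^2$. The kernel adds the noise orthogonal to $(\pm x,y)$ and the contributions of the other blocks.

Since $n\varrho^2=2(1-\epsilon)\log p$ and $q\ge p/(2\bar k)$,

$$\mathrm{TV}(P_{\theta,\pm},Q_{\theta,\pm})\le\bar k\,(8\bar k\,p^{-\epsilon^3})^{1/2}\to0. \tag{17}$$

**Step 2.** Under $Q_{\theta,\pm}$, the pair $(Y,D)$ is independent of $Z$, and

$$D\sim N\big(0,\sigma_D^2(1+\bar ky^2)\big),\qquad Y\mid D\sim N\Big((\theta\pm\gamma_n)D,\ \sigma_Y^2\Big(1+\frac{\bar kx^2}{1+\bar ky^2}\Big)\Big),$$

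where

$$\gamma_n=\frac{\sigma_Y}{\sigma_D}\,\frac{\bar kxy}{1+\bar ky^2}.$$

Since $\bar k(x^2+y^2)\le A\lambda\to0$, we have $\gamma_n=(1-\epsilon+o(1))\Lambda_n$.

Put $H=(1-\epsilon)(z_a+z_{a'})$ and $\Delta=2\gamma_n+H\,\mathrm{se}_n$. The laws $Q_{0,+}$ and $Q_{\Delta,-}$ differ only in the slope, by $H\,\mathrm{se}_n$. Their log-likelihood ratio converges in law to $N(-H^2/2,H^2)$ under the first and to $N(H^2/2,H^2)$ under the second.

By (17) and the Neyman–Pearson lemma, a test of size $a$ has power under $P_{\Delta,-}$ at most $\Phi(H-z_a)+o(1)$. This is eventually less than $1-a'$. Hence $\Delta_n^*\ge\Delta$ for large $n$. Letting $\epsilon\downarrow0$ proves the lower bound.

**Step 3.** For the upper bound, we verify the conditions of Theorem 2. Use Example 1 with the $p+1$ functions $b=(c_0D,Z')'$, where $c_0=(2\sigma_D^2+B_D^2)^{-1/2}$. Then

$$\beta_0=(\theta/c_0,\beta')',\qquad\rho_0=\sigma_D^{-2}(1/c_0,-\varphi')',\qquad b'\rho_0=\varepsilon_D/\sigma_D .$$

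The first coordinate of $\rho_0$ is known. Take $\rho_*$ to have that coordinate and zeros elsewhere. Let $T_\rho$ be the set of all such $\rho_0$ with $\|\varphi\|_1\le B_D$, so that $B_2=B_D/\sigma_D^2$.

Write $b'z=t\sigma_D\varepsilon_D+\chi(Z)$, where $t=c_0z_1$ and $\chi$ is linear. Then

$$\xi'z=\sigma_Y\varepsilon_Yb'z,\qquad\zeta'z=t(1-\varepsilon_D^2)-\varepsilon_D\chi(Z)/\sigma_D .$$

These variables are uncorrelated, and

$$\mathrm E(\xi'z/\sigma)^2=\|z\|_G^2,\qquad\mathrm E(\zeta'z/\tau)^2=\|z\|_G^2+\sigma_D^2t^2\le2\|z\|_G^2 . \tag{18}$$

Gaussianity gives the tail conditions. The choice of $c_0$ gives the variance bound in R.2. The inequalities in R.3 hold with $\ell'z=c_0\sigma_Dz_1$. It remains to localize the first coordinate of $\beta_0$.

**Step 4.** Put $\iota_n=\Lambda_n+n^{-1/2}$. Reserve $n_1$ observations, with $n_1/n\to0$ so slowly that $\log p=o(n_1^{1/3})$ and $n/n_1=o(\iota_n^{-1/3})$.

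On these observations, apply Theorem 2 with $\beta_*=0$, radius $B_1=B_Y+1/c_0$, sparsity $s+1$, and $\sqrt2\tau$ in place of $\tau$. By (18), R.3 then holds with $\ell=0$. Since $\Lambda_n\asymp(s\lambda^2)\wedge\lambda$, the resulting estimate $\tilde\theta$, truncated to $[-1,1]$, satisfies

$$|\tilde\theta-\theta|=O_P(\iota_nn/n_1)=o_P(\iota_n^{2/3}).$$

On the remaining observations, use $\beta_*=(\tilde\theta/c_0,0')'$ and

$$T_\beta=\{(t/c_0,\beta')':\ |t-\tilde\theta|\le\iota_n^{2/3},\ \|\beta\|_1\le B_Y\}.$$

With probability tending to one, R.1–R.3 hold given $\tilde\theta$, with the original $\tau$, $B_1=B_Y+o(1)$ and $\vartheta_n^2=O(\iota_n^{4/3})$.

The maximum in (2) is nondecreasing and homogeneous of degree one in $(s,B_1,B_2)$. Passing to $s+1$, $B_Y+o(1)$, $p+1$ and $n-n_1$ therefore changes it by $o(\Lambda_n)+O(\lambda^2)=o(\iota_n)$.

Theorem 2 now gives

$$|\hat\theta-\theta-\mathrm{se}_nS_n|\le\Lambda_n+o_P(\iota_n)$$

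uniformly over $\mathcal P_n$. Here $S_n$ is a normalized sum of the products $\varepsilon_Y\varepsilon_D$, and it converges in law to $N(0,1)$.

Reject when $\hat\theta>(1+\epsilon)\Lambda_n+(z_a+\epsilon)\mathrm{se}_n$. For large $n$, this test has size at most $a$. It has power at least $1-a'$ whenever

$$\theta\ge2(1+\epsilon)\Lambda_n+(z_a+z_{a'}+2\epsilon)\mathrm{se}_n .$$

This proves the first claim.

If $\sqrt n\Lambda_n\to\infty$, the interval $\hat\theta\pm(1+\epsilon)\Lambda_n$ has coverage tending to one. Conversely, a valid interval of half-length $r$ gives a test with both error probabilities at most $a$ for every $\Delta>2r$. The first claim, with $a'=a$, then forces $r\ge(1-o(1))\Lambda_n$. ■
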